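\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\IND}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{The sample complexity of approximating $L_p$ unit balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p\ge1$ and let $X$ be any random vector in $\R^d$ with finite $p$-th moments. We show that discarding the $k\gtrsim d\log(2p)$ largest terms of the empirical mean gives an estimate of $\E|\inr{X,v}|^p$ that holds for all $v$ simultaneously, with an error that depends only on the law of the single marginal $\inr{X,v}$. Under an $L_{2p}$--$L_p$ norm equivalence with constant $L$, it follows that
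$$
N=C\,L^{2p}\,\frac{d\log(2p)+\log(1/\delta)}{\eps^2}
$$
points give a $1\pm\eps$ approximation with probability $1-\delta$, where $C$ is an absolute constant. We prove that no procedure does better when $L$ exceeds an absolute constant and either $d\le 2^p$ or $\eps\le e^{-p}$. In particular, the factor $\log(2p)$ is necessary. An analogous estimate holds under $L_q$--$L_p$ equivalence for every $q>p$.

For isotropic log-concave vectors we determine the exponential dependence on $p$. The number of points needed per dimension is $e^{p+o(p)}$ for fixed small $\eps$, and $4^pp^{O(1)}\eps^{-2}$ as $\eps\to0$.
\end{abstract}

\section{Introduction}

A random vector $X$ in $\R^d$ defines, for each $p\ge1$, the convex set
$$
\left\{v\in\R^d:\ \E|\inr{X,v}|^p\le1\right\}.
$$
These $L_p$ unit balls are polar to the centroid bodies of Lutwak and Zhang \cite{LZ}, which have been a basic tool in the study of log-concave measures since the work of Paouris \cite{Pa}. For $p=2$, finding the ball from independent copies $X_1,\dots,X_N$ of $X$ amounts to estimating a covariance matrix. We are concerned with the cost of finding it for a general $p$.

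\begin{Definition}
For a class $\mathcal M$ of random vectors in $\R^d$, let $N_p(\mathcal M,\eps,\delta)$ be the least $N$ for which there is a measurable function $\Phi(v)=\Phi(X_1,\dots,X_N,v)$ with the following property. For every $X\in\mathcal M$, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
(1-\eps)\E|\inr{X,v}|^p\le\Phi(v)\le(1+\eps)\E|\inr{X,v}|^p\qquad\text{for all }v\in\R^d.
\end{equation}
\end{Definition}

Two classes are of interest. The class $\mathcal M_{q,L}$, for $q>p$, consists of the vectors that satisfy the norm equivalence $\|\inr{X,v}\|_{L_q}\le L\|\inr{X,v}\|_{L_p}<\infty$ for all $v$. The class $\mathcal M_{\rm lc}$ consists of the log-concave vectors that are isotropic, that is, centred with identity covariance.

\begin{Question}\label{qu}
How does $N_p$ depend on $d,\eps,\delta$, and on $p,q,L$, for these two classes?
\end{Question}

For $p\ge2$, Gu\'edon and Rudelson \cite{GR} showed that the empirical mean works in $\mathcal M_{\rm lc}$ with about $d^{p/2}\log d$ points. Mendelson obtained a linear dependence on $d$ by using a different functional.

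\begin{framed}
For an integer $1\le k<N$, the trimmed mean is
$$
\Psi_{p,k}(v)=\frac1N\sum_{j>k}\left(|\inr{X_i,v}|^p\right)^*_j,
$$
where $(a_i)^*_j$ is the $j$-th largest of the numbers $a_1,\dots,a_N$.
\end{framed}

\begin{Theorem}[\cite{Me}]\label{thm:Me}
Let $p\ge2$, let $X\in\mathcal M_{2p,L}$ be isotropic and absolutely continuous, and let $N\ge c_1(L)^p\,d\,\eps^{-2}\log(2/\eps)$. For a suitable $k$, $\Psi_{p,k}$ satisfies \eqref{eq:goal} with probability at least $1-2\exp(-c_2(L)N\eps^2/\log^2(2/\eps))$. If $X\in\mathcal M_{q,L}$ for some $q>2p$, the logarithm in the probability estimate may be omitted.
\end{Theorem}

The logarithms have since been removed in several situations. For $p=2$ this was done by Abdalla and Zhivotovskiy \cite{AZ} and by Oliveira and Rico \cite{OR}. Oliveira, Rico and Thompson \cite{ORT} treated moment tensors of any integer order, including the range in which the variance is infinite. Their bounds give the right order in $d,\eps,\delta$ when $p$ is an even integer, with constants that depend on $p$. Bartl and Mendelson \cite{BM} allow real $p$ and use an estimator built from generic chaining. They assume an $L_4$--$L_2$ equivalence, moments of order $4(p-1)$, and approximate knowledge of the $L_2$ metric. For log-concave vectors the resulting sample size is $c(p)d/\eps^2$; see \cite[Section 4]{BM}, where an earlier proof of that bound is also recorded. These works have a feature that we do not pursue, namely that $d$ can be replaced by an effective rank or by a squared Gaussian width. They do not identify the dependence on $p$, which is the dominant factor when $p$ is large.

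\vskip0.3cm
Our main result uses no norm equivalence at all. For an integrable random variable $f$ and $0<\theta\le1$, put
$$
\mathcal E_\theta(f)=\inf\left\{\|f_1\|_{L_1}+\sqrt\theta\,\|f_2\|_{L_2}:\ f=f_1+f_2\right\}.
$$
Thus $\mathcal E_\theta(f)\le\sqrt\theta\|f\|_{L_2}$, and $\mathcal E_\theta(f)\to0$ as $\theta\to0$ for every integrable $f$.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_0,c_1>0$ for which the following holds. Let $p\ge1$, let $X$ be a random vector in $\R^d$ with finite $p$-th moments, and let $c_0d\log(2p)\le k<N$. With probability at least $1-\exp(-c_1k)$, for every $v\in\R^d$,
\begin{equation}\label{eq:main}
\left|\Psi_{p,k}(v)-\E|\inr{X,v}|^p\right|\le800\,\mathcal E_{k/N}\left(|\inr{X,v}|^p\right).
\end{equation}
On the same event, \eqref{eq:main} remains true if up to $k/2$ sample points are changed arbitrarily.
\end{Theorem}

The right side of \eqref{eq:main} involves only the direction $v$. Heavy tails in some directions therefore have no effect on the accuracy in the others. (For direction-dependent estimation of the mean vector, under a norm equivalence, see \cite{LM2}.)

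To state what this says about Question \ref{qu}, set
$$
s=\frac q{q-p},\qquad W(\eps)=\frac{L^{ps}}{\eps^{\max\{2,s\}}}.
$$
For $q=2p$ this is $W(\eps)=L^{2p}/\eps^2$.

\begin{Theorem}\label{thm:equiv}
Let $1\le p<q<\infty$, $L\ge1$, $0<\eps<1$ and $0<\delta\le1/8$.
\begin{description}
\item{$(a)$} If $X\in\mathcal M_{q,L}$ and $c_0d\log(2p)\le k\le N/W(\eps/1600)$, then $\Psi_{p,k}$ satisfies \eqref{eq:goal} with probability at least $1-\exp(-c_1k)$. Hence, for an absolute constant $c>0$,
$$
N_p(\mathcal M_{q,L},\eps,\delta)\le W(c\eps)\left(d\log(2p)+\log(1/\delta)\right).
$$
\item{$(b)$} For every $R\ge2$ there is $C=C(R)$ such that, if $q\le Rp$, $d\ge3$, $L\ge C$ and $\eps\le1/C$, then
$$
N_p(\mathcal M_{q,L},\eps,\delta)\ge W(C\eps)\left(D+\log(1/\delta)\right),\qquad D=d+\min\{d,2^p\}\log p.
$$
When $q=2p$, this also holds with $D=d\log\left(2\min\{p,\log(1/\eps)\}\right)$. When $p\ge3$, both bounds hold even if the class is restricted to isotropic, absolutely continuous vectors.
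\end{description}
\end{Theorem}

Consider the case $q=2p$ of Theorem \ref{thm:Me}. Taking the largest admissible $k$ in $(a)$ removes both logarithms in $\eps$, replaces $c_1(L)^p$ by $CL^{2p}\log(2p)$, and dispenses with isotropy and absolute continuity. Taking $k\sim d\log(2p)+\log(1/\delta)$ gives a procedure that needs no knowledge of $\eps$, $q$ or $L$. Moreover, in the range covered by $(b)$,
$$
N_p(\mathcal M_{2p,L},\eps,\delta)\sim L^{2p}\,\frac{d\log(2p)+\log(1/\delta)}{\eps^2}\qquad\text{if } d\le2^p\ \text{ or }\ \eps\le e^{-p},
$$
with absolute constants. Letting $\eps\to0$ shows that the threshold $d\log(2p)$ in Theorem \ref{thm:main} is of the right order for every $d\ge3$ and every $p$, whatever the procedure.

\vskip0.3cm
For log-concave vectors every $q$ is available, and the best choice turns out to lie in $(p,2p]$. For $0<\eps<1$ let $r_\eps>1$ be the solution of $r-1-\log r=p^{-1}\log(1/\eps)$, and set
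$$
\Lambda_p(\eps)=\begin{cases}
e^p&\text{if }\eps\ge1,\\
e^{pr_\eps}&\text{if }(2/e)^p\le\eps<1,\\
4^p/\eps^2&\text{if }\eps\le(2/e)^p.
\end{cases}
$$
The function $\Lambda_p$ is continuous and non-increasing, and $r_\eps=2$ when $\eps=(2/e)^p$.

\begin{Theorem}\label{thm:lc}
There are absolute constants $c,C>0$ such that, for $p\ge1$, $0<\eps<1$ and $0<\delta\le1/8$,
$$
N_p(\mathcal M_{\rm lc},\eps,\delta)\le\Lambda_p(c\eps)\cdot C\left(d\log(2p)+\log(1/\delta)\right),
$$
and this bound is attained by the trimmed mean. If also $p\ge C$, $d\ge2$ and $\eps\le c$, then
$$
N_p(\mathcal M_{\rm lc},\eps,\delta)\ge\Lambda_p(C\sqrt p\,\eps)\cdot c\left(d+\log(1/\delta)\right).
$$
\end{Theorem}

For fixed $\eps\le c$, the sample complexity is therefore $e^{p+O(\sqrt p)}(d+\log(1/\delta))$. As $\eps\to0$ it is $4^p\eps^{-2}(d+\log(1/\delta))$, up to a factor between $c/p$ and $C\log p$.

\vskip0.3cm
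We write $f_v(x)=|\inr{x,v}|^p$, $\PP(f)=\E f(X)$ and $\PP_N(f)=\frac1N\sum_{i=1}^Nf(X_i)$, and use the same notation for sets. The Euclidean norm is $|\cdot|$, $a\wedge b=\min\{a,b\}$, and $g$ is a standard gaussian variable. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

The proof of Theorem \ref{thm:main} has two parts. Section \ref{sec:det} normalizes each direction by an Orlicz norm and reduces the theorem to an estimate on truncated functions. Passing from trimming to truncation by counting large values is a known device \cite{LM1,ORe,OR}. Section \ref{sec:prob} proves the estimate by chaining with clipped links, an idea familiar from bracketing arguments \cite{Os}. The main point is that a single set of $O(k)$ sample points accounts for the clipping at all scales of a chain. The lower bounds are proved in Section \ref{sec:lower}.

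\section{From trimming to truncation}\label{sec:det}

Put $\theta=k/N$ and $\alpha=\theta/100$. Let $H(t)=t^2$ for $0\le t\le1$ and $H(t)=2t-1$ for $t>1$. The function $H$ is convex and increasing, and $H(t)\le\min\{t^2,2t\}$. Since $p\ge1$, the function $v\mapsto\PP(H(f_v))$ is finite, convex and even. Hence
$$
B=\left\{v\in\R^d:\ \PP(H(f_v))\le\alpha\right\}
$$
is the closed unit ball of a seminorm $\|\cdot\|_B$. For $v\in B$ and $t\ge1$, the definition of $H$ gives
\begin{equation}\label{eq:B}
\PP\left((f_v\wedge1)^2\right)\le\alpha,\qquad\PP\left((f_v-1)_+\right)\le\alpha,\qquad\PP(|\inr{X,v}|>t)\le\frac\alpha t.
\end{equation}
The set $B$ depends on the unknown distribution, but it is used only in the analysis.

\begin{framed}
Let $\mathcal A$ be the event that, for every $v\in B$,
\begin{description}
\item{$(1)$} $\left|(\PP_N-\PP)(f_v\wedge1)\right|\le42\alpha$;
\item{$(2)$} $\left|(\PP_N-\PP)\left((f_v\wedge1)^2\right)\right|\le42\alpha$.
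\end{description}
\end{framed}

\begin{Theorem}\label{thm:det}
On the event $\mathcal A$, \eqref{eq:main} holds for every $v\in\R^d$, also after up to $k/2$ sample points have been changed.
\end{Theorem}

\begin{proof}
First let $v\in B$. By Property $(2)$ and \eqref{eq:B},
$$
|\{i:f_v(X_i)>1\}|\le N\PP_N\left((f_v\wedge1)^2\right)\le43\alpha N\le k/2.
$$
Let $b_1,\dots,b_N$ be the values of $f_v$ on the modified sample. At most $k$ of them exceed $1$, so $N\Psi_{p,k}(v)=\sum_{j>k}(b_i\wedge1)^*_j$. This sum is within $k$ of $\sum_ib_i\wedge1$, which in turn is within $k/2$ of $N\PP_N(f_v\wedge1)$. Property $(1)$ and \eqref{eq:B} now give
$$
|\Psi_{p,k}(v)-\PP(f_v)|\le\tfrac32\theta+42\alpha+\alpha\le2\theta.
$$
By homogeneity, the error is at most $2\theta\|v\|_B^p$ for every $v\in\R^d$.

It remains to bound $\|v\|_B$. Let $f_v=f_1+f_2$ and let $t>\max\{4\|f_1\|_{L_1}/\alpha,\ 2\|f_2\|_{L_2}/\sqrt\alpha\}$. By convexity,
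$$
\PP(H(f_v/t))\le\tfrac12\PP(H(2|f_1|/t))+\tfrac12\PP(H(2|f_2|/t))\le\frac{2\|f_1\|_{L_1}}t+\frac{2\|f_2\|_{L_2}^2}{t^2}\le\alpha.
$$
Thus $\|v\|_B^p\le t$. Taking the infimum over $t$ and over the decompositions, $\theta\|v\|_B^p\le400\,\mathcal E_\theta(f_v)$.
\end{proof}

The next lemma expresses the error in terms of moments.

\begin{Lemma}\label{lem:mom}
Let $r>1$, $s=r/(r-1)$ and $0\le f\in L_r$. If $r\le2$ then $\mathcal E_\theta(f)\le2\theta^{1/s}\|f\|_{L_r}$. If $r\ge2$ then $\mathcal E_\theta(f)\le\sqrt\theta\,\|f\|_{L_1}^{1-s/2}\|f\|_{L_r}^{s/2}$.
\end{Lemma}

\begin{proof}
For $r\le2$, normalize $\|f\|_{L_r}=1$ and split $f$ at the level $t=\theta^{-1/r}$. Then
$$
\E f\IND_{\{f>t\}}\le t^{1-r}=\theta^{1/s}\qquad\text{and}\qquad\sqrt\theta\,\|f\IND_{\{f\le t\}}\|_{L_2}\le\sqrt\theta\,t^{1-r/2}=\theta^{1/s}.
$$
For $r\ge2$, take $f_1=0$ and bound $\|f\|_{L_2}$ by H\"older's inequality.
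\end{proof}

\section{Uniform estimates for truncated marginals}\label{sec:prob}

We now show that $\mathcal A$ is likely.

\begin{Theorem}\label{thm:prob}
If $\alpha N\ge Cd\log(2p)$, then $\mathcal A$ has probability at least $1-\exp(-\alpha N/32)$.
\end{Theorem}

The kernel of $\|\cdot\|_B$ is the subspace of those $v$ for which $\inr{X,v}=0$ almost surely. With probability one, all the $X_i$ are orthogonal to it. Restricting to its orthogonal complement, we may assume that $B$ is a convex body.

Given a sequence $z=(z_j)_{j\ge0}$ in $B$, define
$$
\Omega(z)=\left\{x\in\R^d:\ |\inr{x,z_j}|>4^{j+1}\ \text{ for some }j\ge0\right\}.
$$
By \eqref{eq:B}, $\PP(\Omega(z))\le\alpha/3$. The empirical measure of $\Omega(z)$ obeys a similar bound uniformly in $z$, even though $z$ has infinitely many degrees of freedom.

\begin{Lemma}\label{lem:count}
If $\alpha N\ge d$, then with probability at least $1-e^{-\alpha N}$ we have $\PP_N(\Omega(z))\le12\alpha$ for every sequence $z$ in $B$.
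\end{Lemma}

The proof is a PAC-Bayesian argument in the sense of \cite{CG}. Such arguments are used to count large values in \cite{OR,ORT}, and uniform measures on balls appear in them in \cite{Zh}. Here all the scales are perturbed together, and their costs form a convergent series.

\begin{proof}
Let $\nu$ be the law of a sequence $\xi=(\xi_j)_{j\ge0}$ of independent vectors distributed uniformly in $B$. Let $I(x,\xi)$ be the indicator that $|\inr{x,\xi_j}|>2^j$ for some $j\ge0$. For fixed $\xi$, \eqref{eq:B} gives $\E I(X,\xi)\le2\alpha$. Therefore
$$
\E\exp\Big(\sum_{i=1}^NI(X_i,\xi)\Big)\le(1+2(e-1)\alpha)^N\le e^{4\alpha N}.
$$
By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\alpha N}$,
\begin{equation}\label{eq:exp}
\int\exp\Big(\sum_{i=1}^NI(X_i,\xi)\Big)d\nu(\xi)\le e^{5\alpha N}.
\end{equation}
Fix a sample that satisfies \eqref{eq:exp}, and any sequence $z$ in $B$. Put $t_j=2^{-j-2}$ and
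$$
S=\prod_{j\ge0}\left(t_jz_j+(1-t_j)B\right).
$$
Each factor is contained in $B$, so $\nu(S)=\prod_j(1-t_j)^d\ge(1-\sum_jt_j)^d=2^{-d}$.

If $x\in\Omega(z)$, then $|\inr{x,t_jz_j}|>2^j$ for some $j$. Conditionally on $S$, the vector $\xi_j$ is symmetric about $t_jz_j$, so $I(x,\xi)=1$ with conditional probability at least $1/2$. Restricting the integral in \eqref{eq:exp} to $S$ and applying Jensen's inequality,
$$
2^{-d}\exp\left(\tfrac N2\PP_N(\Omega(z))\right)\le e^{5\alpha N}.
$$
The claim follows because $d\le\alpha N$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:prob}.}
Let $\bar p\in\{p,2p\}$ and put $\varphi_v(x)=(|\inr{x,v}|\wedge1)^{\bar p}$. The two values of $\bar p$ correspond to Properties $(1)$ and $(2)$.

Set $\eta_j=8^{-j}/(16p)$. For each $j\ge0$ let $T_j\subset B$ be an $\eta_j$-net of $B$ with respect to $\|\cdot\|_B$, with $|T_j|\le(3/\eta_j)^d$. For $v\in B$ choose $\pi_j\in T_j$ with $\|v-\pi_j\|_B\le\eta_j$, and define
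$$
z_j=\frac{\pi_{j+1}-\pi_j}{2\eta_j}\in B,\qquad
\Delta_j(x)=\left(\varphi_{\pi_{j+1}}(x)-\varphi_{\pi_j}(x)\right)\IND_{\{|\inr{x,z_j}|\le4^{j+1}\}}.
$$

Let $u=\max\{|\inr{x,\pi_j}|,|\inr{x,\pi_{j+1}}|\}\wedge1$. Since $u\le1$ and $p\le\bar p\le2p$, the mean value theorem gives
$$
|\varphi_{\pi_{j+1}}(x)-\varphi_{\pi_j}(x)|\le4p\eta_j\,u^{p-1}|\inr{x,z_j}|.
$$
Where $\Delta_j\ne0$ we have $|\inr{x,z_j}|\le4^{j+1}(|\inr{x,z_j}|\wedge1)$. As $4p\eta_j4^{j+1}=2^{-j}$, it follows that
\begin{equation}\label{eq:link}
2^j|\Delta_j|\le u^{p-1}\left(|\inr{x,z_j}|\wedge1\right)\le\max\left\{f_{\pi_j}\wedge1,\ f_{\pi_{j+1}}\wedge1,\ f_{z_j}\wedge1\right\}.
\end{equation}

Let $\mathcal F_j$ be the set of all the functions $2^j\Delta_j$ that arise in this way, for both values of $\bar p$. Add to $\mathcal F_0$ the functions $\varphi_\pi$, $\pi\in T_0$. By \eqref{eq:link} and \eqref{eq:B}, each $f\in\mathcal F_j$ satisfies $|f|\le1$ and $\PP(f^2)\le3\alpha$. For $t\ge1$, Bernstein's inequality shows that $|(\PP_N-\PP)f|>t\alpha$ with probability at most
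$$
2\exp\left(-\frac{t^2\alpha N}{6+4t/3}\right)\le2\exp(-t\alpha N/8).
$$
Given $\bar p$, the function $\Delta_j$ is determined by the pair $(\pi_j,\pi_{j+1})$, so $\log|\mathcal F_j|\le C(j+1)d\log(2p)$. Take $t=j+1$ and apply the union bound. If the constant in the hypothesis is large enough, then with probability at least $1-\exp(-\alpha N/32)$ the conclusion of Lemma \ref{lem:count} holds and
\begin{equation}\label{eq:bern}
|(\PP_N-\PP)f|\le(j+1)\alpha\qquad\text{for all }j\ge0\text{ and }f\in\mathcal F_j.
\end{equation}

On that event fix $v\in B$, and write
$$
\varphi_v=\varphi_{\pi_0}+\sum_{j\ge0}\Delta_j+\Gamma.
$$
The series converges uniformly by \eqref{eq:link}, and $|\Gamma|\le1+\sum_j2^{-j}=3$ everywhere. Outside $\Omega(z)$ no link is clipped, so the series telescopes and $\Gamma=0$. By \eqref{eq:bern} and Lemma \ref{lem:count},
$$
|(\PP_N-\PP)\varphi_v|\le\alpha+\sum_{j\ge0}2^{-j}(j+1)\alpha+3\left(12\alpha+\frac\alpha3\right)=42\alpha.
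$$
\hfill$\Box$

\vskip0.3cm
Theorem \ref{thm:main} is the combination of Theorems \ref{thm:det} and \ref{thm:prob}, since $\alpha N=k/100$.

\vskip0.3cm
\noindent{\bf Proof of Theorem \ref{thm:equiv}$(a)$.}
With $r=q/p$, the norm equivalence reads $\|f_v\|_{L_r}\le L^p\PP(f_v)$. By Lemma \ref{lem:mom}, $\mathcal E_\theta(f_v)$ is at most $2\theta^{1/s}L^p\,\PP(f_v)$ if $s\ge2$, and at most $\sqrt\theta L^{ps/2}\,\PP(f_v)$ if $s\le2$. In both cases $\theta\le1/W(\eps/1600)$ implies $800\,\mathcal E_\theta(f_v)\le\eps\PP(f_v)$, and Theorem \ref{thm:main} applies.

For the bound on $N_p$, take $k=\lceil c_0d\log(2p)+c_1^{-1}\log(1/\delta)\rceil$. Constant factors can be absorbed into the argument of $W$, because $W(\eps/t)\ge t^2W(\eps)$ for $t\ge1$.
\hfill$\Box$

\vskip0.3cm
\noindent{\bf Proof of the upper bound in Theorem \ref{thm:lc}.}
Murawski \cite[Theorem 1.2]{Mu} proved that a centred log-concave random variable $\zeta$ satisfies $\|\zeta\|_{L_q}\le(q/p)\|\zeta\|_{L_p}$ for $q\ge p\ge1$. Marginals of log-concave vectors are log-concave, so $\mathcal M_{\rm lc}\subset\mathcal M_{rp,r}$ for every $r>1$.

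Let $\eps'=\eps/1600$ and $r=\min\{r_{\eps'},2\}$. Then $s=r/(r-1)\ge2$ and $W(\eps')=(r^p/\eps')^s$. If $r<2$ then $r^p/\eps'=e^{p(r-1)}$, so $W(\eps')=e^{pr}$. If $r=2$ then $W(\eps')=4^p/\eps'^2$. Thus $W(\eps')=\Lambda_p(\eps')$, and Theorem \ref{thm:equiv}$(a)$, with $k$ as above, completes the proof.
\hfill$\Box$

\section{Lower bounds}\label{sec:lower}

We use a standard form of Fano's inequality (compare \cite{Bi}). For a measure $\mu_\sigma$ write $M_\sigma(v)=\int f_v\,d\mu_\sigma$, and let ${\rm KL}$ denote relative entropy.

\begin{Lemma}\label{lem:fano}
Let $J\ge2$ and $\delta\le1/8$. Suppose that $\mu_1,\dots,\mu_J\in\mathcal M$ and $v_1,\dots,v_J\in\R^d$ satisfy, for all $\sigma\ne\tau$,
\begin{equation}\label{eq:sep}
{\rm KL}(\mu_\sigma\|\mu_\tau)\le\gamma\qquad\text{and}\qquad M_\sigma(v_\sigma)-M_\tau(v_\sigma)>\eps\left(M_\sigma(v_\sigma)+M_\tau(v_\sigma)\right).
\end{equation}
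Then $N_p(\mathcal M,\eps,\delta)\ge\frac1{2\gamma}\log\frac{J-1}\delta$.
\end{Lemma}

\begin{proof}
Let $\Phi$ be a successful procedure, and let $A_\sigma$ be the set of samples on which it satisfies the inequalities \eqref{eq:goal} for $\mu_\sigma$ at $v_1,\dots,v_J$. These sets are disjoint by \eqref{eq:sep}, and $\mu_\sigma^N(A_\sigma)\ge1-\delta$. Hence $\mu_1^N(A_\sigma)\le\delta/(J-1)$ for some $\sigma\ne1$. The data processing inequality, applied to the indicator of $A_\sigma$, gives
$$
N\gamma\ge(1-\delta)\log\frac{J-1}\delta-\log2\ge\frac12\log\frac{J-1}\delta.\qedhere
$$
\end{proof}

Condition \eqref{eq:sep} is preserved when one invertible linear map is applied to all the measures and its inverse transpose to the vectors. Thus centred measures with a common invertible covariance can be made isotropic.

We also need a set $U\subset S^{d-2}$, for $d\ge2$, whose distinct elements have inner product at most $1/2$. Take $U$ maximal with this property. Then $|U|\ge2$, and $|U|\ge e^{(d-1)/8}$ by the usual bound on the measure of a spherical cap. Consequently, for $\delta\le1/8$,
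\begin{equation}\label{eq:U}
\log\frac{|U|-1}\delta\ge c\left(d+\log(1/\delta)\right).
\end{equation}

\subsection{Vectors satisfying a norm equivalence}

Put $r=q/p$ and $K=L^p$, so that $1/r+1/s=1$. The measures will be mixtures. A component $Z$ keeps the $L_p$ norms from being too small, and a rare, large component $Y$ carries the information that has to be learned.

\begin{Lemma}\label{lem:mix}
Let $A\ge1$, $1/p\le b\le1$ and $0<\kappa\le1$, with $\kappa=1$ if $s>2$. Let $Y,Z$ be random vectors in $\R^d$ and let $v_1,\dots,v_J\in\R^d$, where $J\ge2$. Let $h_1,\dots,h_J$ be $[0,1]$-valued random variables defined on the same space as $Y$. Assume that
\begin{description}
\item{$(i)$} for $v\ne0$, $\ 0<\|\inr{Z,v}\|_{L_q}\le A\|\inr{Z,v}\|_{L_p}<\infty$ and $\|\inr{Y,v}\|_{L_q}^p\le A\,\E f_v(Z)$;
\item{$(ii)$} for every $\sigma$, $\ \E f_{v_\sigma}(Z)\le A$, $\ \E f_{v_\sigma}(Y)\le Ab$ and $\E h_\sigma^2\le\kappa^2b^s$;
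\item{$(iii)$} for $\sigma\ne\tau$, $\ \E(h_\sigma-h_\tau)f_{v_\sigma}(Y)\ge\kappa b/A$.
\end{description}
If $L\ge40A$, $\eps\le\kappa/(800A^3)$ and $\delta\le1/8$, then
$$
N_p(\mathcal M_{q,L},\eps,\delta)\ge\frac1{40}W(800A^3\eps)\log\frac{J-1}\delta.
$$
For $p\ge3$, the same holds for the isotropic, absolutely continuous members of $\mathcal M_{q,L}$.
\end{Lemma}

\begin{proof}
If $s\le2$, set $t=1$ and $a=400A^3\eps/\kappa$. If $s>2$, set $t=800A^3\eps$ and $a=1/2$. In both cases $t\le1$, $a\le1/2$ and $at\kappa=400A^3\eps$. Define $\rho$ and $T$ by
$$
\rho=\left(\frac t{Kb}\right)^s,\qquad\rho^{1/r}T^p=\frac K{48A},\qquad\text{so that}\qquad\rho T^p=\frac t{48Ab}.
$$
Since $Kb\ge L^p/p\ge L\ge40$, we have $\rho\le1/40$. Let $\iota=1$ if $p\ge3$, and $\iota=0$ otherwise.

Draw $(Y,h_1,\dots,h_J)$ and, independently, $Z$. Given these, select one of the four vectors
$$
Z,\qquad TY,\qquad TY/2,\qquad0.
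$$
The first three are selected with probabilities $1/2$, $\rho(1+ah_\sigma)$ and $4\rho(1-\iota ah_\sigma)$, and the last with the remaining probability, which is at least $1/4$. Multiply the outcome by an independent random sign. Call the result $X_\sigma$ and its law $\mu_\sigma$.

\emph{Norm equivalence.} By $(i)$, the subadditivity of $x\mapsto x^{1/r}$, and $K\ge8A^p$,
\begin{equation}\label{eq:slack}
\|\inr{X_\sigma,v}\|_{L_q}^p\le\|\inr{Z,v}\|_{L_q}^p+6\rho^{1/r}T^p\|\inr{Y,v}\|_{L_q}^p\le\frac K4\E f_v(Z)\le\frac K2M_\sigma(v).
\end{equation}

\emph{Separation.} Since $1-\iota2^{2-p}\ge1/2$, condition $(iii)$ gives
$$
M_\sigma(v_\sigma)-M_\tau(v_\sigma)=a\rho T^p(1-\iota2^{2-p})\,\E(h_\sigma-h_\tau)f_{v_\sigma}(Y)\ge\frac{at\kappa}{96A^2}>4A\eps.
$$
By $(ii)$, each of the two moments is at most $A/2+6\rho T^pAb\le A$.

\emph{Relative entropy.} It is enough to bound the $\chi^2$ divergence between the two selection rules and average it. The last three probabilities change by at most $1$, $4$ and $3$ times $\rho a|h_\sigma-h_\tau|$, and they are at least $\rho$, $2\rho$ and $1/4$, respectively. Therefore
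$$
{\rm KL}(\mu_\sigma\|\mu_\tau)\le(9+36\rho)\rho a^2\,\E(h_\sigma-h_\tau)^2\le20(a\kappa)^2\left(\frac tK\right)^s\le\frac{20}{W(800A^3\eps)}.
$$
Lemma \ref{lem:fano} now gives the first assertion.

When $p\ge3$, the terms $TY$ and $TY/2$ contribute $2\rho T^2\,\E\,Y\otimes Y$ to the covariance, which does not depend on $\sigma$. Add to each $X_\sigma$ the same small multiple of an independent standard gaussian vector. This does not increase relative entropy, and the separation is a strict inequality and so persists. The norm equivalence with constant $L$ also persists, because \eqref{eq:slack} has a factor of $2$ to spare and $M_\sigma(v)$ is bounded below on the unit sphere. The new measures are centred, absolutely continuous and have a common covariance, so they can be made isotropic.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:equiv}$(b)$.}
We apply Lemma \ref{lem:mix} three times, with $A$ depending only on $R$. Constant factors are absorbed into the argument of $W$. Since $\|g\|_{L_p}\sim\sqrt p$, we have $\|g\|_{L_q}\le C(R)\|g\|_{L_p}$.

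\vskip0.2cm
\emph{Step 1: the term $d$.} Let $Z$ be the multiple of the standard gaussian vector for which $\|\inr{Z,v}\|_{L_p}=|v|$. Let $Y=(1,G/\sqrt q)$, where $G$ is standard gaussian in $\R^{d-1}$. Nelson's inequality \cite{Ne} gives $\|x+yg\|_{L_q}\le(x^2+(q-1)y^2)^{1/2}$ for $q\ge2$, and hence $\|\inr{Y,v}\|_{L_q}\le|v|$. For $q<2$ the same bound follows by comparison with the $L_2$ norm. This proves $(i)$.

For $\lambda\ge1$ and $w\in S^{d-2}$, put $g_w=\inr{G,w}$ and
$$
v_w=e^{-r\lambda^2/(2p)}\left(1,\frac{\lambda\sqrt q}p\,w\right).
$$
Then $|v_w|\le1$, so the first two conditions in $(ii)$ hold with $b=1$. Also,
$$
f_{v_w}(Y)=e^{-r\lambda^2/2}F(\lambda g_w),\qquad\text{where } F(x)=|1+x/p|^p.
$$

Take $\lambda=\kappa=1$ and $h_w=\IND_{\{g_w>0\}}$ for $w\in U$. For $x\ge0$ we have $F(x)-F(-x)\ge x\wedge1$. Indeed, $F(x)\ge1+x$ and $F(-x)\le1$ when $x\le p$, and the difference is at least $2^p$ when $x>p$. By symmetry, for distinct $w,w'\in U$,
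$$
\E(h_w-h_{w'})F(g_w)=\E\,\IND_{\{g_w>0>g_{w'}\}}\left(F(g_w)-F(-g_w)\right)\ge\PP(g_w>1,\ g_{w'}<0)\ge c.
$$
For the last inequality, write $g_{w'}=\inr{w,w'}g_w+(1-\inr{w,w'}^2)^{1/2}g$ with $g$ independent of $g_w$, and consider the event $\{1<g_w<2,\ g<-2\}$. Thus $(iii)$ holds, and \eqref{eq:U} gives the claim with $D=d$.

\vskip0.2cm
\emph{Step 2: the case $q=2p$.} Keep $Y$, $Z$, $v_w$ and $b=1$, and let
$$
\lambda^2=\min\left\{\frac{\sqrt p}3,\ \frac12\log\frac1{800A^3\eps}\right\},\qquad\kappa=e^{-2\lambda^2},\qquad h_w=e^{\lambda g_w-3\lambda^2}\wedge1,
$$
with an absolute constant $A\ge4$ for which $(i)$ holds. If $\lambda<100$, then $\min\{p,\log(1/\eps)\}$ is bounded and Step 1 suffices. Assume therefore that $\lambda\ge100$. Note that $\eps\le\kappa/(800A^3)$ and $\E h_w^2\le e^{-4\lambda^2}=\kappa^2$.

For $0\le x\le3\lambda^2$ we have $F(x)\ge e^{x-x^2/(2p)}\ge e^{x-1/2}$. Hence
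$$
\E h_wF(\lambda g_w)\ge e^{-1/2-3\lambda^2}\,\E e^{2\lambda g}\IND_{\{0\le g\le3\lambda\}}=e^{-1/2-\lambda^2}\,\PP(-2\lambda\le g\le\lambda)\ge0.4\,e^{-\lambda^2}.
$$
On the other hand $F(x)\le e^x+e^{-x}$. So if $|\inr{w,w'}|\le1-5/\lambda^2$, then
$$
\E h_{w'}F(\lambda g_w)\le2e^{-3\lambda^2}e^{\lambda^2(1+|\inr{w,w'}|)}\le2e^{-5}e^{-\lambda^2}.
$$
Since $r=2$, such pairs satisfy $\E(h_w-h_{w'})f_{v_w}(Y)\ge\kappa/4$, which is $(iii)$.

Take a maximal set of $J$ points in $S^{d-2}$ with this separation. The balls of radius $\sqrt{10}/\lambda$ around these points and their negatives cover the sphere. Projecting onto a hyperplane and comparing volumes gives $2J\ge(\lambda/\sqrt{10})^{d-2}$. As $d\ge3$ and $\lambda\ge100$,
$$
\log(J-1)\ge cd\log\lambda\ge cd\log\left(2\min\{p,\log(1/\eps)\}\right).
$$

\vskip0.2cm
\emph{Step 3: the term $\min\{d,2^p\}\log p$.} Set
$$
\beta=\frac1{2R},\qquad m=\lfloor\sqrt{\beta p}\rfloor,\qquad n=\min\left\{\left\lfloor\frac{d-1}2\right\rfloor,\lfloor2^p\rfloor\right\}.
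$$
If $m<16$, then $p\le C(R)$ and Step 1 suffices, so assume that $m\ge16$. Write $v=(v',w_1,\dots,w_n)\in\R^{d-2n}\oplus(\R^2)^n$, and let $v_0$ be the first coordinate of $v'$.

To define $Z$, choose the first summand with probability $1/2$ and each of the $n$ planes with probability $1/(2n)$. Then take $2^{1/p}/\|g\|_{L_p}$ times a standard gaussian vector in the chosen summand. This gives
$$
\E f_v(Z)=|v'|^p+\frac1n\sum_{j=1}^n|w_j|^p.
$$
For $1\le\ell\le m$ let $u_\ell\in\R^2$ be the unit vector at angle $\pi\ell/(2m)$. Choose $(j,\ell)$ uniformly from $\{1,\dots,n\}\times\{1,\dots,m\}$, and define $Y$ by
$$
\inr{Y,v}=m^{1/q}\left((1-\beta)v_0+\beta\inr{u_\ell,w_j}\right).
$$

We will use that $1-\cos x\ge(2x/\pi)^2$ on $[0,\pi/2]$. Let $u\in\R^2$ be a unit vector. For each integer $i\ge0$, the angle between the lines spanned by $u$ and $u_\ell$ lies in $[\frac{i\pi}{2m},\frac{(i+1)\pi}{2m})$ for at most two values of $\ell$. Since $\beta p\ge m^2$,
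\begin{equation}\label{eq:circle}
\sum_{\ell=1}^m\exp\left(-\beta p(1-|\inr{u_\ell,u}|)\right)\le2\sum_{i\ge0}e^{-i^2}\le3.
\end{equation}

To verify $(i)$, suppose that $\E f_v(Z)=1$. Then $|v'|\le1$ and $|w_j|\le n^{1/p}\le2$, so $\|\inr{Z,v}\|_{L_q}\le4\|g\|_{L_q}/\|g\|_{L_p}\le C(R)$. Fix $j$, let $y_j=\max\{1,|w_j|\}\in[1,2]$, and write $w_j=|w_j|u$ with $|u|=1$. Because $1-\beta+\beta y_j\le y_j$,
$$
|(1-\beta)v_0+\beta\inr{u_\ell,w_j}|\le1-\beta+\beta y_j|\inr{u_\ell,u}|\le(1-\beta+\beta y_j)\left(1-\beta(1-|\inr{u_\ell,u}|)\right).
$$
Since $\beta q\le p/2$ and $y_j\le2$, we also have $(1-\beta+\beta y_j)^q\le e^{p(y_j-1)/2}\le y_j^p$. Together with \eqref{eq:circle} and $q\ge p$, this gives $\E|\inr{Y,v}|^q\le\frac3n\sum_jy_j^p\le6$, and $(i)$ follows.

For $\sigma\in\{1,\dots,m\}^n$, put $v_\sigma=(e_1,u_{\sigma_1},\dots,u_{\sigma_n})$ and $h_\sigma=\IND_{\{\ell=\sigma_j\}}$. Then $\E f_{v_\sigma}(Z)=2$ and
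$$
f_{v_\sigma}(Y)=m^{1/r}\left(1-\beta(1-\inr{u_\ell,u_{\sigma_j}})\right)^p\le m^{1/r}e^{-(\ell-\sigma_j)^2},
$$
with equality when $\ell=\sigma_j$. Take $\kappa=1$ and $b=m^{-1/s}\ge1/p$. Then $\E f_{v_\sigma}(Y)\le3b$ and $\E h_\sigma^2=1/m=b^s$, which is $(ii)$. If $\sigma$ and $\tau$ differ in at least $n/2$ places, then
$$
\E(h_\sigma-h_\tau)f_{v_\sigma}(Y)\ge\frac1{nm}\cdot\frac n2\,m^{1/r}(1-e^{-1})\ge\frac b4,
$$
which is $(iii)$. A maximal set of words with this separation has cardinality $J\ge m^n/(2^nm^{n/2})\ge m^{n/4}$. Hence $\log(J-1)\ge c(R)\min\{d,2^p\}\log p$. Averaging the resulting bound with that of Step 1 completes the proof.
\hfill$\Box$

\subsection{Log-concave vectors}

Mixtures need not be log-concave, so a different construction is required. We perturb the product of a nearly exponential variable and a gaussian vector, far in the tail of the former.

\vskip0.3cm
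\noindent{\bf Proof of the lower bound in Theorem \ref{thm:lc}.}
Let $x_0=rp$, where either $1\le r\le2$ and $\omega=1$, or $r=1$ and $\omega=\sqrt p$. Let $\xi$ be a real random variable with density proportional to
$$
\exp\left(-|x|-\frac{(|x|-x_0)_+^2}{2\omega^2}\right).
$$
The integral of this function lies in $[1,2]$. Let $\mu$ be the law of $(\xi,G)$, where $G$ is an independent standard gaussian vector in $\R^{d-1}$.

Fix a smooth function $\psi\ge0$, not identically zero, with support in $(0,1)$. Let
$$
\chi(t)=e^{1/2}\sin t-\tfrac12e^2\sin2t,\qquad\text{so that}\qquad S(t):=\E\chi(g+t)=\sin t-\tfrac12\sin2t.
$$
The function $S$ is strictly increasing on $[-1,1]$, and $S(0)=S'(0)=S''(0)=0$. Since $S(t)=\E\chi(g)e^{tg-t^2/2}$, it follows that $\chi(g)$ is orthogonal to $1$, $g$ and $g^2$. For $w\in U$ and $0<a\le a_0$, define
$$
d\mu_w(x,y)=\left(1+a\,\psi\Big(\frac{x-x_0}\omega\Big)\chi(\inr{y,w})\right)d\mu(x,y).
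$$

If $a_0$ is a small enough absolute constant, the factor in parentheses lies in $[1/2,3/2]$. By the orthogonality just noted, $\mu_w$ has the same mass, mean and covariance as $\mu$. It is also log-concave. Indeed, the perturbation is supported inside the slab $x_0<x<x_0+\omega$. There, in the coordinates $((x-x_0)/\omega,y)$, the Hessian of the log-density of $\mu$ is minus the identity, and the Hessian of the logarithm of the perturbing factor has norm at most $Ca_0<1$. Hence one linear map takes all the $\mu_w$ into $\mathcal M_{\rm lc}$. Moreover, bounding relative entropy by the $\chi^2$ divergence,
\begin{equation}\label{eq:lcKL}
{\rm KL}(\mu_w\|\mu_{w'})\le Ca^2\,\PP(\xi>x_0)\le Ca^2e^{-rp}.
\end{equation}

Let $v_w=(1,w)$, and let $w'\ne w$ belong to $U$. For $x\in[p,3p]$ put $\lambda=p/x\in[1/3,1]$, so that $|x+g_w|^p=x^p|1+\lambda g_w/p|^p$. As $p\to\infty$, the last factor converges to $e^{\lambda g_w}$ in $L_1$, uniformly in $\lambda$; both are dominated by $e^{|g_w|}$. Also,
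$$
\E\left(\chi(g_w)-\chi(g_{w'})\right)e^{\lambda g_w}=e^{\lambda^2/2}\left(S(\lambda)-S(\lambda\inr{w,w'})\right)\ge S(\lambda)-S(\lambda/2)\ge c.
$$
Therefore, once $p$ exceeds an absolute constant,
$$
M_w(v_w)-M_{w'}(v_w)\ge ca\int\psi\Big(\frac{x-x_0}\omega\Big)x^pe^{-x}\,dx\ge ca\,\omega\,x_0^pe^{-x_0}.
$$
Here we used that $x^pe^{-x}\ge e^{-1}x_0^pe^{-x_0}$ on $[x_0,x_0+\omega]$, for both choices of the parameters.

The density of $\xi+g_w$ is at most $\E e^{-|x-g|}\le Ce^{-|x|}$. Thus both moments are at most $C\int_0^\infty x^pe^{-x}dx\le C\sqrt p\,(p/e)^p$, and for an absolute constant $c_2>0$,
\begin{equation}\label{eq:lcsep}
\frac{M_w(v_w)-M_{w'}(v_w)}{M_w(v_w)+M_{w'}(v_w)}\ge c_2\,\frac{a\omega}{\sqrt p}\,e^{-p(r-1-\log r)}.
\end{equation}

Assume that $\eps<c_2a_0$, and set $\eps'=2\sqrt p\,\eps/(c_2a_0)$. If $\eps'\ge1$, take $r=1$, $\omega=\sqrt p$ and $a=a_0$. If $\eps'<1$, take
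$$
r=\min\{r_{\eps'},2\},\qquad\omega=1,\qquad a=a_0\,\eps'e^{p(r-1-\log r)}\le a_0.
$$
In either case the right side of \eqref{eq:lcsep} exceeds $\eps$, and $a^2e^{-rp}=a_0^2/\Lambda_p(\eps')$. The claim follows from \eqref{eq:lcKL}, Lemma \ref{lem:fano} and \eqref{eq:U}.
\hfill$\Box$

\section{Concluding Remarks}

The proof of Theorem \ref{thm:main} makes no use of VC dimension, and it uses only that $v\mapsto|\inr{x,v}|$ is a seminorm. The theorem therefore holds, with the same constants, for the $p$-th power of any random seminorm on $\R^d$. An example is $\|Av\|^p$, where $A$ is a random operator into an arbitrary finite-dimensional normed space.

Question \ref{qu} is not settled up to constants in every range. When $d$ is much larger than $2^p$, the bounds in Theorem \ref{thm:equiv} may differ by a factor of order $\log(2p)$, unless $q=2p$ and $\eps$ is small. We do not know whether that factor is needed there. The lower bound also does not cover $L$ close to $1$, and its constants depend on an upper bound on $q/p$. For log-concave vectors, Theorem \ref{thm:lc} gives the exponential rate in $p$ but leaves the lower-order factors open.

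\end{document}
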